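# Sampling interacting staircase walks using a conservation law

Claude

*Autonomous unpublished manuscript*

## Abstract

Take $k$ non-crossing staircase walks, with a weight $\rho$ for each down step shared by two consecutive walks. This is the five-vertex model, which reduces to uniform lozenge tilings at $\rho=1$. We prove that the mountain/valley Markov chain mixes in polynomial time for every fixed $0<\rho\le1$, for any number of walks and all fixed boundary conditions. The range is sharp: for each $\rho>1$ there are boundary conditions under which the chain is exponentially slow. The upper bound extends to a three-parameter ferromagnetic family of spin $q$-Whittaker weights. For walks from $(0,0)$ to $(2n,0)$ above the $x$-axis, with $\rho\le1$, we also give a weight $\lambda$ to each return of the lowest walk to the axis, and prove rapid mixing for every fixed $\lambda>0$. The case $k=1$ is the theorem of Martin and Randall. Our main tool is a monotone particle process in which the drift of the volume telescopes exactly.

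## 1. Introduction

### 1.1. The model

A staircase walk of length $2n$ goes from $(0,0)$ to $(2n,0)$ by steps $(1,\pm1)$ and stays on or above the $x$-axis. Consider $k$ such walks, each lying weakly above the previous one. We give the family the weight
$$\lambda^{\#\{\text{returns of the lowest walk to the axis}\}}\;\rho^{\#\{\text{down steps shared by consecutive walks}\}},$$
where shared steps are counted separately for each consecutive pair. The mountain/valley chain samples from the resulting Gibbs measure by inverting one corner of one walk at a time.

For $k=1$ these are adsorbing staircase walks. Martin and Randall [15] used their decomposition method to show that the chain is rapidly mixing for every $\lambda$, and Caputo, Martinelli and Toninelli [4] later obtained much sharper bounds. For $\rho=1$ and general $k$ we get watermelons with wall interaction, whose equilibrium behavior is studied in [10].

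When $\lambda=\rho=1$, the families correspond to lozenge tilings. Luby, Randall and Sinclair [14] added "tower" moves to the chain, with probabilities chosen so that the volume between two coupled tilings does not grow on average. Together with a comparison argument of Randall and Tetali [17], this gives rapid mixing of the local chain in every simply connected region. Wilson [18] found the order of the mixing time of the tower chain, and [1] contains recent work on the local chain in a hexagon. The same cancellation is available for domino tilings and Eulerian orientations [14], and for some other dimer models [12].

The weight $\rho\ne1$ makes the walks interact throughout the bulk. The result is the five-vertex model of de Gier, Kenyon and Watson [5], which is no longer determinantal. Even for $\rho$ close to $1$ one cannot simply perturb the argument of [14]. The cancellation there is exact and leaves no room for error, because raising the whole surface costs nothing away from the boundary. Ganguly and Gheissari [7] discuss this lack of robustness and overcome it for one-dimensional interfaces. For interacting surfaces, mixing can really be slow, as it is in the ordered phases of the six-vertex model [6].

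### 1.2. Our results

We determine exactly which five-vertex weights give rapid mixing under all boundary conditions.

* For every fixed $0<\rho\le1$, the chain mixes in polynomial time under arbitrary fixed boundary conditions, floors and ceilings (Theorem 5.6). The same theorem covers the spin $q$-Whittaker weights defined in Section 2, with parameters $\alpha,\beta\ge0$ and $0\le q\le\alpha\beta<1$.
* For the $k$ adsorbing walks of Section 1.1, with any fixed $\lambda>0$ and $0<\rho\le1$, the mixing time is polynomial in $n$ and $k$ (Theorem 6.5).
* For every $\rho>1$ there are boundary conditions under which the mixing time is exponential (Theorem 7.1).

We know of no earlier polynomial bound for the local five-vertex dynamics with $\rho\neq1$ under general boundary conditions, or for an unbounded number of adsorbing walks. We have not tried to optimize the exponents.

The proof treats the down steps as particles which may jump any distance. We choose the jump rates so that the process is reversible and monotone, and so that the expected change in volume is a telescoping sum. For the five-vertex model the last property is an elementary identity. For the whole family it comes from differentiating Sears' transformation of a terminating ${}_4\phi_3$ series. Conservation identities of a related kind underlie the irreversible vertex-model dynamics of Borodin and Bufetov [2] and of Nicoletti and Petrov [16].

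An attractive wall adds a term of the wrong sign to the drift. This is the obstruction that led to the decomposition method in [15]. Following an idea used for one walk in [4], we show that this term has the right sign on average when the process starts from its extreme states. We then show that its unfavorable part is at most a polynomial multiple of this average, and that such a bound is enough for the coupling argument.

## 2. A Markov chain on arrays

Let $R=\{0,\dots,k+1\}\times\{0,\dots,n+1\}$. The $N=kn$ cells $(i,j)$ with $1\le i\le k$ and $1\le j\le n$ are *inner*, and the others form the *frame*. An *array* is a map $x:R\to\mathbb Z$ that is weakly increasing in each coordinate. Arrays are ordered pointwise, and "increasing" and "decreasing" are meant in the weak sense unless we say otherwise.

Fix two arrays $a\le b$ that agree on the frame, and set
$$\Omega=\{x\text{ an array}: a\le x\le b\},\qquad m=\max_v\,(b_v-a_v).$$
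We assume $m\ge1$, since otherwise there is only one state.

Fix parameters satisfying
$$\alpha,\beta\ge0,\qquad 0\le q\le\alpha\beta<1. \tag{1}$$
For $s\ge1$, with the convention $0^0=1$, let
$$r_1(s)=\frac{1-q^s}{1+\alpha q^{s-1}},\qquad r_2(s)=\frac{1-q^s}{1+\beta q^{s-1}},\qquad r_3(s)=\frac{1-\alpha\beta q^{s-1}}{1-q^s}.$$
Each $r_l$ is increasing, with values in $(0,1]$. For $r_3$ this follows from $1-r_3(s)=(\alpha\beta-q)q^{s-1}/(1-q^s)$. Put $w_l(0)=1$ and $w_l(s)=1/(r_l(1)\cdots r_l(s))$. These sequences are increasing, and they are bounded because $1-r_l(s)$ is summable.

With $e_1=(1,0)$, $e_2=(0,1)$ and $e_3=(1,1)$, the Gibbs measure on $\Omega$ is
$$\pi(x)\ \propto\ \prod_{l=1}^3\ \prod_{v,\;v+e_l\in R} w_l(x_{v+e_l}-x_v). \tag{2}$$
Read along the diagonals of the array, these are the branching weights of the spin $q$-Whittaker polynomials of Borodin and Wheeler [3] at equal arguments. We use no facts about those polynomials.

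**The five-vertex model.** Take $q=\beta=0$ and $\rho=1/(1+\alpha)$. Then
$$\pi(x)\ \propto\ \rho^{\#\{v:\ x_v=x_{v+e_1}\}}, \tag{3}$$
and (1) says that $0<\rho\le1$. The sequences $i\mapsto x_{i,j}$ describe non-crossing lattice paths, with two corners for each nonzero increment. So (3) is the model of [5] with corner weight $\rho^{-1/2}$. Fixing its height function outside a finite region amounts to a choice of $a$ and $b$.

**Adsorbing walks.** For the walks of Section 1.1, let $x_{i,j}$ be the number of up steps that walk $i$ takes before its $j$th down step. On inner cells set $a_{i,j}=j$ and $b_{i,j}=n$. On the frame set $x_{i,j}=0$ if $i=0$ or $j=0$, set $x_{i,n+1}=n$ for $1\le i\le k$, and set $x_{k+1,j}=n+1$ for $j\ge1$.

Then $\Omega$ is exactly the set of non-crossing families. Walks $i$ and $i+1$ share a down step whenever $x_{i,j}=x_{i+1,j}$. The Gibbs measure is therefore (3) multiplied by $\lambda^{\#\{1\le j\le n:\,x_{1,j}=j\}}$. We call this the *adsorbing model*. To treat it together with (2), we set $\lambda=1$ in model (2).

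**One step of the Markov chain $\mathcal M$**

1. Choose an inner cell $v$ and a sign, uniformly at random.
2. Let $x'$ be obtained from $x$ by changing $x_v$ by $1$ in the chosen direction.
3. If $x'\in\Omega$, move to $x'$ with probability $\frac12\min\{1,\pi(x')/\pi(x)\}$. In all other cases stay at $x$.

In terms of walks, each move inverts a mountain or a valley. The chain is lazy and reversible with respect to $\pi$. The following observation shows that it is irreducible.

**Lemma 2.1.** *If $x\ge y$ are distinct elements of $\Omega$, there is a cell $v$ with $x_v>y_v$ such that lowering $x_v$ by one gives an element of $\Omega$.*

**Proof.** Take a cell $v$ that is minimal, in the coordinatewise order on $R$, among those with $x_v>y_v$. It is inner. For $l=1,2,3$ we have $x_{v-e_l}=y_{v-e_l}\le y_v\le x_v-1$. $\square$

## 3. Mixing machinery

### 3.1. Spectral gap and conductance

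The mixing time $\tau(\delta)$ is the number of steps needed to come within total variation distance $\delta$ of $\pi$ from the worst initial state. For a reversible chain with transition probabilities or rates $P(x,y)$, put
$$\mathcal E(F)=\sum_{\{x,y\}}\pi(x)P(x,y)\,(F(x)-F(y))^2 .$$
The spectral gap is the minimum of $\mathcal E(F)/\mathrm{Var}_\pi F$ over nonconstant $F$. We use two standard bounds.

**Theorem 3.1** (see [13]). *Consider a lazy, irreducible, reversible chain, and let $\pi_*=\min_x\pi(x)$.*

1. $\tau(\delta)\le\lceil \mathrm{Gap}^{-1}\ln(1/(\delta\pi_*))\rceil$.
2. *If $0<\pi(S)\le\frac12$, and $\partial S$ is the set of states of $S$ from which the chain can leave $S$ in one step, then $\tau(1/4)\ge\pi(S)/(4\pi(\partial S))$.*

### 3.2. Monotone couplings with a drift of either sign

Let $\mathrm{Vol}(x)$ be the sum of the inner entries of $x$, and let $V=\mathrm{Vol}(b)-\mathrm{Vol}(a)\le Nm$. For a continuous-time chain on $\Omega$ with rates $P(x,y)$, define the *drift*
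$$\Gamma(x)=\sum_yP(x,y)\,(\mathrm{Vol}(y)-\mathrm{Vol}(x)).$$
A *monotone coupling* is a Markovian coupling on the pairs $X\ge Y$ that preserves the order and keeps equal states equal. The case $K=0$ of the next theorem is the martingale argument of [14].

**Theorem 3.2.** *Suppose an irreducible, reversible, continuous-time chain on $\Omega$ has a monotone coupling with the following properties, for some $\eta>0$ and $K\ge0$.*

1. *Whenever $X\ne Y$, jumps that change $\mathrm{Vol}(X)-\mathrm{Vol}(Y)$ occur at total rate at least $\eta$.*
2. *When $X_0=b$ and $Y_0=a$, the difference $G_t=\Gamma(X_t)-\Gamma(Y_t)$ satisfies $\mathbb E[G_t^+]\le-K\,\mathbb E[G_t]$ for all $t$.*

*Then*
$$\mathrm{Gap}\ \ge\ \frac{\eta}{3(1+2K)V^2}.$$

**Proof.** Start from $(b,a)$ and put $\Delta_t=\mathrm{Vol}(X_t)-\mathrm{Vol}(Y_t)$, an integer in $[0,V]$. Then $\frac{d}{dt}\mathbb E\Delta_t=\mathbb EG_t$, and
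$$\frac d{dt}\mathbb E(V-\Delta_t)^2\ \ge\ \eta\,\mathbb P(\Delta_t>0)-2\,\mathbb E[(V-\Delta_t)G_t]\ \ge\ \eta\,\mathbb P(\Delta_t>0)+2VK\,\mathbb EG_t .$$
Integrating gives $\eta\int_0^\infty\mathbb P(\Delta_t>0)\,dt\le(1+2K)V^2$. The integrand is decreasing, so it is at most $\frac12$ at $t_0=2(1+2K)V^2/\eta$.

Write $P_t$ for the semigroup and $\mathrm{osc}\,F=\max F-\min F$. If $F$ is increasing, then so is $P_tF$, and
$$\mathrm{osc}(P_tF)=\mathbb E[F(X_t)-F(Y_t)]\le\mathbb P(\Delta_t>0)\,\mathrm{osc}\,F. \tag{4}$$
Hence $\mathrm{osc}(P_{jt_0}F)\le2^{-j}\mathrm{osc}\,F$ for every integer $j\geq 0$. Every function on $\Omega$, and in particular every eigenfunction, is a difference of two increasing functions. Therefore $\mathrm{Gap}\ge(\ln2)/t_0$. $\square$

## 4. A new conservation law

Set $\varphi(s,t,d)=r_1(s)r_2(t)r_3(d)$ if $s,t,d\ge1$, and $\varphi(s,t,d)=0$ otherwise. This function takes values in $[0,1]$ and is increasing in each argument. For $0\le s,t\le d$ define
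$$U(s,t,d)=\sum_{\ell=1}^{\min(s,t)}\frac1{1-q^\ell}\prod_{i=0}^{\ell-1}\varphi(s-i,t-i,d-i).$$
Also let
$$g(s)=\sum_{i=0}^{s-1}\frac1{1+\alpha q^i},\qquad h(t)=\sum_{i=0}^{t-1}\Big(\frac1{1+\beta q^i}-1\Big).$$

**Theorem 4.1.** *Let $0\le s,t\le d$, and put $s'=d-t$ and $t'=d-s$. Then*
$$U(s,t,d)-U(s',t',d)=g(s)-g(s')+h(t)-h(t'). \tag{5}$$

### 4.1. The five-vertex case

When $q=\beta=0$, the identity can be checked at once. Here $h=0$ and
$$g(s)=s-(1-\rho)\mathbf 1\{s\ge1\},\qquad U(s,t,d)=\min(s,t)-(1-\rho)\big(\mathbf 1\{s\le t\}-\mathbf 1\{s=0\}\big).$$
Since $s-s'=t-t'$, we have $\min(s,t)-\min(s',t')=s-s'$, and $s\le t$ holds exactly when $s'\le t'$. This proves (5). Our results on the five-vertex and adsorbing models need only this case.

### 4.2. The general case

Write $(z)_\ell=\prod_{i=0}^{\ell-1}(1-zq^i)$, and for an integer $\nu\ge0$ put
$$\Phi_\nu(A,B,C;D,E,F)=\sum_{\ell=0}^{\nu}\frac{(q^{-\nu})_\ell(A)_\ell(B)_\ell(C)_\ell}{(q)_\ell(D)_\ell(E)_\ell(F)_\ell}\,q^\ell .$$

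**Theorem 4.2** (Sears; see [8, (III.15)]). *If $DEF=ABCq^{1-\nu}$ and no denominator vanishes, then*
$$\Phi_\nu(A,B,C;D,E,F)=A^\nu\,\frac{(E/A)_\nu(F/A)_\nu}{(E)_\nu(F)_\nu}\ \Phi_\nu\Big(A,\frac DB,\frac DC;\,D,\frac{Aq^{1-\nu}}E,\frac{Aq^{1-\nu}}F\Big).$$

**Proof of Theorem 4.1.** Both sides of (5) make sense and are continuous for all $\alpha,\beta\ge0$ and $0\le q<1$, whether or not (1) holds. So we may fix $0<q<1$ and $\alpha>0$. Exchanging $(s,t)$ with $(s',t')$ changes the sign of both sides, so we may also assume that $\sigma=s+t-d\ge0$. The right side of (5) then equals $\sum_{i=0}^{\sigma-1}\kappa_i$, where
$$\kappa_i=\frac1{1+\alpha q^{s-1-i}}+\frac1{1+\beta q^{t-1-i}}-1 .$$

After multiplication by $\prod_{i=0}^{d-1}(1+\beta q^i)$, both sides of (5) are polynomials in $\beta$ of degree at most $d$. It is therefore enough to prove (5) at the $d+1$ values of $\beta$ given by
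$$\alpha\beta=q^{\nu+1-d},\qquad \nu=0,\dots,d.$$
Fix such a $\nu$, and set
$$B=q^{-s},\quad C=q^{-t},\quad D=q^{-d},\quad E=-q^{1-s}/\alpha,\quad F_0=-q^{1-t}/\beta .$$
Then $DEF_0=BCq^{1-\nu}$. For $i<\min(s,t)$, rewriting the three factors of $\varphi$ gives
$$\varphi(s-i,t-i,d-i)=q\,\frac{(1-q^{i-\nu})(1-Bq^i)(1-Cq^i)}{(1-Dq^i)(1-Eq^i)(1-F_0q^i)} .$$

Apply Theorem 4.2 with $F=AF_0$ and let $A\to1$. No denominator vanishes, because $\nu\le d$ and $E,F_0<0$. For $\ell\ge1$ we have
$$\frac{(A)_\ell}{(q)_\ell}=\frac{1-A}{1-q^\ell}+O((1-A)^2).$$
So the series on the left equals $1+(1-A)\,U(s,t,d)+O((1-A)^2)$. Moreover
$$\frac DC=q^{-s'},\quad \frac DB=q^{-t'},\quad \frac{q^{1-\nu}}{F_0}=-\frac{q^{1-s'}}\alpha,\quad \frac{q^{1-\nu}}E=-\frac{q^{1-t'}}\beta,$$
so the series on the right equals $1+(1-A)\,U(s',t',d)+O((1-A)^2)$. The prefactor equals $1$ at $A=1$, and its derivative there is
$$\nu+\sum_{i=0}^{\nu-1}\Big(\frac{Eq^i}{1-Eq^i}+\frac{F_0q^i}{1-F_0q^i}\Big)=-\sum_{i=0}^{\nu-1}\kappa_i .$$
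Comparing first-order terms, we obtain $U(s,t,d)-U(s',t',d)=\sum_{i=0}^{\nu-1}\kappa_i$.

It remains to show that the $\kappa_i$ with $\min(\sigma,\nu)\le i<\max(\sigma,\nu)$ sum to zero. The map $i\mapsto i^*=\sigma+\nu-1-i$ permutes these indices, and $\alpha q^{s-1-i}\cdot\beta q^{t-1-i^*}=1$. Thus the first fraction in $\kappa_i$ and the second fraction in $\kappa_{i^*}$ add up to $1$, which proves the claim. $\square$

## 5. The particle process

### 5.1. Jump rates

For an array $x$, a cell $v$ with $v+e_3\in R$, and an integer $z>x_v$, define
$$J_x(v,z)=\frac1{1-q^{z-x_v}}\prod_{u=x_v}^{z-1}\varphi(x_{v+e_1}-u,\ x_{v+e_2}-u,\ x_{v+e_3}-u).$$
For $v-e_3\in R$ and $z<x_v$, define
$$J_x(v,z)=\frac1{1-q^{x_v-z}}\prod_{u=z+1}^{x_v}\varphi(u-x_{v-e_1},\ u-x_{v-e_2},\ u-x_{v-e_3}).$$
In both cases $J_x(v,z)>0$ exactly when replacing $x_v$ by $z$ gives an array.

**The continuous-time chain $\mathcal P$**

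1. For each inner cell $v$ and each $z\in[a_v,b_v]$ other than $x_v$, the entry $x_v$ jumps to $z$ at rate $J_x(v,z)/|z-x_v|$.
2. In the adsorbing model, the rate at which $x_{1,j}$ jumps to $j$ is multiplied by $\lambda$.

When $\alpha=\beta=q=0$ and $\lambda=1$, a jump of length $\ell$ has rate $1/\ell$, as for the tower moves of [14].

**Lemma 5.1.** *The chain $\mathcal P$ is reversible with respect to $\pi$, and*
$$\mathrm{Gap}(\mathcal M)\ \ge\ \frac{1-q}{4Nm^2\max(1,\lambda)}\ \mathrm{Gap}(\mathcal P).$$

**Proof.** Fix an inner cell $v$ and all entries other than $x_v$. Let $x^u$ be the state with $x_v=u$. The admissible values of $u$ form an interval, on which $\pi(x^u)=c\,p_-(u)p_+(u)$ for a constant $c$, where
$$p_-(u)=\prod_lw_l(u-x_{v-e_l}),\qquad p_+(u)=\prod_lw_l(x_{v+e_l}-u).$$
In the adsorbing model with $v=(1,j)$, we include the factor $\lambda$ in $p_-(j)$.

Let $u<z$ and $\ell=z-u$. The products defining $J$ telescope, so the rates from $u$ to $z$ and from $z$ to $u$ are
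$$\frac1{\ell(1-q^\ell)}\,\frac{p_+(z)}{p_+(u)}\qquad\text{and}\qquad\frac1{\ell(1-q^\ell)}\,\frac{p_-(u)}{p_-(z)} .$$
The stationary flow in either direction is $c\,p_-(u)p_+(z)/(\ell(1-q^\ell))$. This proves reversibility.

The function $p_+$ is decreasing, and $p_-$ is increasing apart from the factor $\lambda$ at the lowest value. Hence $c\,p_-(u)p_+(z)\le\max(1,\lambda)\,\pi(x^y)$ for all $u\le y\le z$. By Cauchy–Schwarz, the pair $\{x^u,x^z\}$ contributes at most
$$\frac{\max(1,\lambda)}{1-q}\sum_{y=u}^{z-1}\min\{\pi(x^y),\pi(x^{y+1})\}\,\big(F(x^{y+1})-F(x^y)\big)^2$$
to $\mathcal E_{\mathcal P}(F)$. Each unit step lies in at most $m^2$ intervals $[u,z]$, and its stationary flow under $\mathcal M$ is $\min\{\pi(x^y),\pi(x^{y+1})\}/(4N)$. Summing gives the bound. $\square$

### 5.2. The coupling

**Lemma 5.2.** *Let $x\ge y$ be arrays. If $z>x_v$ then $J_x(v,z)\ge J_y(v,z)$, and if $z<y_v$ then $J_x(v,z)\le J_y(v,z)$, whenever these quantities are defined.*

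**Proof.** Let $z>x_v$. Passing from $y$ to $x$ increases the prefactor, removes the factors with $y_v\le u<x_v$, and increases each remaining factor. The removed factors are at most $1$. The case $z<y_v$ is symmetric. $\square$

We couple two copies $X\ge Y$ of $\mathcal P$ separately for each cell $v$ and target $z$.

* If $z>X_v$, both copies jump to $z$ at the rate of $Y$, and $X$ jumps alone at the remaining rate.
* If $z<Y_v$, both copies jump to $z$ at the rate of $X$, and $Y$ jumps alone at the remaining rate.
* If $Y_v\le z\le X_v$, each copy that is not already at $z$ jumps there alone, at its own rate.

**Lemma 5.3.** *This is a monotone coupling. It satisfies condition 1 of Theorem 3.2 with $\eta=\varepsilon\min(1,\lambda)$, where*
$$\varepsilon=\frac{1-\alpha\beta}{(1+\alpha)(1+\beta)} .$$

**Proof.** The remaining rates are nonnegative. Indeed, by Lemma 5.2 the copy nearer to $z$ has the larger $J$; it also has the shorter jump, and any factor $\lambda$ is common to both copies. Every move preserves the order, and equal states move together.

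If $X\ne Y$, take the cell $v$ from Lemma 2.1. The copy $X$ jumps alone to $X_v-1$ at rate at least $\min(1,\lambda)\,\varphi(1,1,1)/(1-q)=\eta$. $\square$

**Corollary 5.4.** *If $b'\le b''$ belong to $\Omega$ and $F$ is decreasing, then $\mathbb E_\pi[F\mid x\le b']\ge\mathbb E_\pi[F\mid x\le b'']$.*

**Proof.** Run $X$ with ceiling $b''$ and $Y$ with ceiling $b'$, both started at $a$. The coupling remains valid, since lowering the ceiling of $Y$ only removes some of its upward jumps. Now let $t\to\infty$. $\square$

### 5.3. The drift

**Lemma 5.5.** *If $\lambda=1$, the drift of $\mathcal P$ is*
$$\Gamma(x)=\mathrm{const}-\sum_v\sum_{z>b_v}J_x(v,z)+\sum_v\sum_{z<a_v}J_x(v,z), \tag{6}$$
*where the sums run over all cells, including frame cells, at which the terms are defined. Each term, taken with its sign, is a decreasing function on $\Omega$.*

**Proof.** Consider the square with corners $v$, $v+e_1$, $v+e_2$, $v+e_3$, and put
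$$s=x_{v+e_1}-x_v,\qquad t=x_{v+e_2}-x_v,\qquad d=x_{v+e_3}-x_v .$$
The increments along the two opposite sides are $s'=d-t$ and $t'=d-s$. By the definition of $J$ and Theorem 4.1,
$$\sum_{z>x_v}J_x(v,z)-\sum_{z<x_{v+e_3}}J_x(v+e_3,z)=g(s)-g(s')+h(t)-h(t'). \tag{7}$$

Sum (7) over all squares of $R$. The value $s'$ of one square is the value $s$ of the next square in direction $e_2$, and the same holds for $t'$ and $t$ in direction $e_1$. So the right side telescopes to a function of the frame, which is constant.

A jump to $z$ contributes $\pm J_x(v,z)$ to the drift, according to its direction. Hence the summed left side is $\Gamma(x)$ plus the terms with $z\notin[a_v,b_v]$. This gives (6). The last assertion is Lemma 5.2. $\square$

### 5.4. Mixing under all boundary conditions

**Theorem 5.6.** *Let $\alpha,\beta,q$ satisfy (1). For all $k$, $n$ and all arrays $a\le b$ agreeing on the frame, the chain $\mathcal M$ for the measure (2) satisfies*
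$$\frac1{\mathrm{Gap}(\mathcal M)}\le\frac{12\,N^3m^4}{\varepsilon(1-q)},\qquad \tau(\delta)\le C\,N^3m^4\big(N\ln(m+1)+\ln\delta^{-1}\big),$$
*where $C$ depends only on $\alpha,\beta,q$. In particular this holds for the five-vertex model (3) with $0<\rho\le1$, where $\varepsilon=\rho$.*

**Proof.** By Lemma 5.5, $\Gamma(X)\le\Gamma(Y)$ whenever $X\ge Y$. So Theorem 3.2 applies with $K=0$ and $\eta=\varepsilon$, giving $\mathrm{Gap}(\mathcal P)\ge\varepsilon/(3N^2m^2)$. Lemma 5.1 then gives the first bound.

There are at most $(m+1)^N$ states, and (2) has $O(N)$ factors, each between $1$ and a constant. Hence $\ln(1/\pi_*)=O(N\ln(m+1))$, and Theorem 3.1 gives the second bound. $\square$

## 6. Adsorbing walks

We now turn to the adsorbing model, with $0<\rho\le1$ and $\lambda>0$.

### 6.1. The drift at the wall

For $0\le j\le n$ let $C_j=\{x_{1,j}=j\}$, the event that the lowest walk visits $(2j,0)$. The events $C_0$ and $C_n$ are certain. For $1\le j\le n$ let $D_j=\{x_{1,j-1}\le j\}$, which contains both $C_{j-1}$ and $C_j$. Define
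$$\Psi_j=\mathbf 1_{C_{j-1}}+(\lambda-1)\mathbf 1_{C_j}-(\lambda-1)\mathbf 1_{D_j}.$$

**Lemma 6.1.** *The function $\Gamma-\sum_{j=1}^n\Psi_j$ is decreasing. If $\lambda\le1$, then $\Gamma$ itself is decreasing.*

**Proof.** The entry $x_{1,j}$ can jump to $j$ exactly on $D_j\setminus C_j$, and there $J_x((1,j),j)=1$. So $\Gamma$ equals the right side of (6) minus $(\lambda-1)\sum_j(\mathbf 1_{D_j}-\mathbf 1_{C_j})$.

For $j\ge2$, the term of (6) with $v=(1,j)$ and $z=j-1$ equals $\mathbf 1_{C_{j-1}}$. The function $\mathbf 1_{C_0}$ is constant, and all other terms of (6) are decreasing. This proves the first claim. The second follows from
$$\sum_{j=1}^n\Psi_j=\lambda\sum_{j=1}^n\mathbf 1_{C_j}+(1-\lambda)\sum_{j=1}^n\mathbf 1_{D_j}.\qquad\square$$

For $\lambda>1$ the terms $-(\lambda-1)\mathbf 1_{D_j}$ are increasing, so two coupled copies may drift apart. We control these terms on average.

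For a function $F$ and an event $H$, write $F[H]=\mathbb E_\pi[F\mid H]$. Each $C_j$ and $D_j$ is a nonempty decreasing set closed under pointwise maxima, and so has the form $\{x\le b'\}$. By Corollary 5.4, every decreasing $F$ satisfies
$$\mathbb E_\pi F\ \le\ F[D_j]\ \le\ \min\{F[C_{j-1}],F[C_j]\}. \tag{8}$$
For $\lambda\ge1$, expand $\mathbb E_\pi[F\Psi_j]$ and use $F[C_j]\ge F[D_j]$. This yields
$$\mathbb E_\pi[F\Psi_j]\ \ge\ F[D_j]\;\mathbb E_\pi\Psi_j+\pi(C_{j-1})\big(F[C_{j-1}]-F[D_j]\big). \tag{9}$$

### 6.2. A combinatorial look at the lowest walk

Let $Z_i$ be the sum of $\lambda^{\#\text{returns}}$ over single staircase walks of length $2i$. Let $\mathrm{Cat}_i$ be the $i$th Catalan number.

**Lemma 6.2.** *For $i\ge0$ we have $\lambda^2Z_i-(\lambda-1)Z_{i+1}=\lambda\,\mathrm{Cat}_i$. In particular, $\lambda Z_i/Z_{i+1}\ge1-1/\lambda$.*

**Proof.** The series $u=\sum_i\mathrm{Cat}_i\,t^{i+1}$ counts single arches and satisfies $u-u^2=t$. We have $\sum_iZ_it^i=1/(1-\lambda u)$ and
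$$(1-\lambda u)(\lambda u-\lambda+1)=\lambda^2t-(\lambda-1).$$
Divide by $1-\lambda u$ and compare the coefficients of $t^{i+1}$. $\square$

**Lemma 6.3.** *Let $\lambda\ge1$. For every $k$ and $j$ we have $\mathbb E_\pi\Psi_j\ge0$ and $\pi(C_j)\ge c_0n^{-3/2}$, where $c_0>0$ is an absolute constant.*

**Proof.** First let $k=1$, and call the measure $\pi_1$. Given $D_j$, the first $j-1$ entries are independent of the others, because the constraint $x_{1,j-1}\le x_{1,j}$ is automatic. The first $j-1$ entries, followed by the value $j$, encode an adsorbing walk of length $2j$. The other entries, each reduced by $j-1$, encode an adsorbing walk of length $2(n-j+1)$. Therefore
$$\pi_1(C_{j-1}\mid D_j)=\frac{\lambda Z_{j-1}}{Z_j},\qquad \pi_1(C_j\mid D_j)=\frac{\lambda Z_{n-j}}{Z_{n-j+1}} .$$
Both are at least $1-1/\lambda$ by Lemma 6.2. So the mean of $\Psi_j$ given $D_j$ is at least $\lambda(1-1/\lambda)-(\lambda-1)=0$. Outside $D_j$, the function $\Psi_j$ vanishes.

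For general $k$, the upper walks interact with the lowest one through a product of factors, one for each $j$. The factor is $1$, $\rho$ or $0$ according as $x_{1,j}$ is less than, equal to, or greater than $x_{2,j}$. Since $\rho\le1$, the law of the lowest walk has a decreasing density $F\ge0$ with respect to $\pi_1$. Applying (8) and (9) to $\pi_1$ gives $\mathbb E_\pi\Psi_j=\mathbb E_{\pi_1}[F\Psi_j]\ge0$.

Since $\lambda\ge1$, the lowest walk also has a decreasing density with respect to the uniform measure on staircase walks. Applying (8) to that measure gives
$$\pi(C_j)\ge\frac{\mathrm{Cat}_j\,\mathrm{Cat}_{n-j}}{\mathrm{Cat}_n}\ge c_0n^{-3/2},$$
because $\mathrm{Cat}_i$ is within constant factors of $4^i(i+1)^{-3/2}$. $\square$

### 6.3. Mixing for every $\lambda$

**Lemma 6.4.** *Let $\lambda\ge1$, $X_0=b$ and $Y_0=a$. Then $\mathbb E\Psi_j(X_t)\le\mathbb E\Psi_j(Y_t)$ for all $j$ and $t$. Moreover, condition 2 of Theorem 3.2 holds with $K=\lambda n^{5/2}/c_0$.*

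**Proof.** Fix $t$. By reversibility,
$$F(x):=\frac{P_t(a,x)-P_t(b,x)}{\pi(x)}=\frac{P_t(x,a)}{\pi(a)}-\frac{P_t(x,b)}{\pi(b)} .$$
This function has mean zero, and it is decreasing by the monotone coupling. Put $f_j=F[C_j]$. By (8), $0\le F[D_j]\le\min(f_{j-1},f_j)$. So (9) and Lemma 6.3 give
$$\mathbb E[\Psi_j(Y_t)-\Psi_j(X_t)]=\mathbb E_\pi[F\Psi_j]\ \ge\ c_0n^{-3/2}\,(f_{j-1}-f_j)^+ .$$
This proves the first claim.

The walk ends on the axis, so $f_n=0$, and hence $\sum_j(f_{j-1}-f_j)^+\ge\max_jf_j$. By Lemma 6.1, $G_t\le\sum_j(\Psi_j(X_t)-\Psi_j(Y_t))$. Taking expectations,
$$-\mathbb EG_t\ \ge\ c_0n^{-3/2}\max_jf_j .$$

On the other hand, the first two terms of $\Psi_j$ are decreasing, so
$$G_t^+\le(\lambda-1)\sum_j\big(\mathbf 1_{D_j}(Y_t)-\mathbf 1_{D_j}(X_t)\big).$$
Thus $\mathbb E[G_t^+]\le\lambda\sum_j\pi(D_j)F[D_j]\le\lambda n\max_jf_j$. Combining the two bounds proves the second claim. $\square$

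**Theorem 6.5.** *Fix $\lambda>0$ and $0<\rho\le1$. For all $k$ and $n$, the chain $\mathcal M$ on $k$ non-crossing adsorbing staircase walks of length $2n$ satisfies*
$$\tau(\delta)\le C\,k^3n^{10}\big(kn+\ln\delta^{-1}\big),$$
*where $C$ depends only on $\lambda$ and $\rho$.*

**Proof.** Theorem 3.2 applies with $K=0$ if $\lambda\le1$, by Lemma 6.1, and with $K=O(n^{5/2})$ if $\lambda>1$, by Lemma 6.4. We have $N=kn$ and $m\le n$, so Lemmas 5.1 and 5.3 give $1/\mathrm{Gap}(\mathcal M)=O(k^3n^{19/2})$. There are at most $4^{kn}$ states, so $\ln(1/\pi_*)=O(kn)$. Now apply Theorem 3.1. $\square$

When $\rho=1$, Wilson's sine weights [18] give a much better bound.

**Theorem 6.6.** *In the adsorbing model with $\rho=1$ and $\lambda\ge1$,*
$$\mathrm{Gap}(\mathcal P)\ge\gamma:=2-2\cos\frac{\pi}{n+k},\qquad \frac1{\mathrm{Gap}(\mathcal M)}\le\lambda\,kn^3(n+k)^2 .$$

**Proof.** Let $S_y(x)$ be the sum of the inner entries on the diagonal $j-i+k=y$, so that $S_0=S_{n+k}=0$. The right side of (7) is now $x_{v+e_1}+x_{v+e_2}-x_v-x_{v+e_3}$. Repeat the proof of Lemmas 5.5 and 6.1, summing (7) along one diagonal only. For $0<y<n+k$, the drift of $S_y$ is then the sum of

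* $S_{y+1}+S_{y-1}-2S_y$,
* a decreasing function, and
* $\Psi_j$, if the diagonal contains an inner cell $(1,j)$.

Start from $(b,a)$ and let $u_y(t)=\mathbb E[S_y(X_t)-S_y(Y_t)]\ge0$. The first claim of Lemma 6.4 gives $u_y'\le u_{y+1}+u_{y-1}-2u_y$. Summing against $\sin(\pi y/(n+k))$ shows that $\mathbb P(\Delta_t>0)\le\sum_yu_y(t)=O(e^{-\gamma t})$ as $t\to\infty$. By (4), $\mathrm{Gap}(\mathcal P)\ge\gamma$. The bound for $\mathcal M$ follows from Lemma 5.1 and $\gamma\ge4/(n+k)^2$. $\square$

## 7. Slow mixing for $\rho>1$

Finally we show that the range of $\rho$ in Theorem 5.6 cannot be enlarged. We use the wetting bottleneck of Lacoin and Teixeira [11], with a wall whose slope is chosen according to $\rho$.

**Theorem 7.1.** *For every $\rho>1$ there is $c>0$ such that the following holds for infinitely many $n$. There are boundary conditions with $k=1$ and $m\le n$ for which the chain $\mathcal M$ for the measure (3) has $\tau(1/4)\ge e^{cn}$.*

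**Proof.** Choose an integer $M\ge2$ with $(e(M+1))^{1/M}\le\rho^{1/4}$. Let $H$ be a large even integer and $n=MH$. On the frame put
$$x_{0,j}=\lfloor j/M\rfloor,\qquad x_{1,0}=H/2,\qquad x_{1,n+1}=3H/2,\qquad x_{2,j}=2H.$$
Let $a$ and $b$ be the lowest and highest arrays with this frame. Up to a constant factor, a state has weight $\rho$ for each *contact* $x_{1,j}=x_{0,j}$.

Let $S$ be the set of states without contacts. Then $|S|\le\binom{n+H}{H}\le\rho^{n/4}$, while the state $a$ has at least $n/2$ contacts. Hence $\pi(S)\le\rho^{-n/4}\le\frac12$.

Now choose a weakly increasing sequence $x_{1,1},\dots,x_{1,n}$ in $[H/2,3H/2]$ uniformly, ignoring row $0$. This is a uniform ordering of $n$ down steps and $H$ up steps. Suppose that $x_{1,j}\le j/M+1$ for some $j$, and put $y=x_{1,j}-H/2$. The first $T=j+y$ steps then contain $y$ up steps, and for $H\ge8$,
$$y-\frac T{M+1}=\frac{My-j}{M+1}\le-\frac H4 .$$
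For fixed $T$, the expected number of up steps among the first $T$ steps is $T/(M+1)$. By Hoeffding's inequality for sampling without replacement [9], a deficit of $H/4$ has probability at most $\exp(-H^2/(8T))$. A union bound over $T\le2n$ shows that such a $j$ exists with probability at most $2n\,e^{-n/(16M^2)}$.

Every sequence with no such $j$ belongs to $S\setminus\partial S$. Since $\pi$ is uniform on $S$, the ratio $\pi(\partial S)/\pi(S)$ is exponentially small in $n$. Theorem 3.1 completes the proof. $\square$

In this example the walk begins and ends far from the path that attracts it. Our results do not settle the case of many mutually attracting walks ($\rho>1$) with the common endpoints of Section 1.1. The five-vertex identity (5) still holds there, but Lemma 5.2 fails.
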